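\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\Hloc}{\mathcal{H}_{\mathrm{loc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wt}{\widetilde W}

\title{\bf When Memorization Is Extraction:\\
The Cost of Recovering Training Text in\\ Random-Embedding Language Models}
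\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can memorize a document that no attacker can extract, and
it can leak a document that no loss-based score detects. We ask what does
decide extraction. In our model each context has a random embedding, the
trainer sees embeddings only along its training text, and an attacker who
holds the weights pays for every embedding it evaluates.

For every trainer and every language in this model, the cost of extracting
one document is the exponential of its peak \emph{backlog}, up to a factor
polynomial in its length. The backlog is a running balance of prediction
loss against membership evidence, and a single search attains this cost.
An attack on the whole corpus can also pool evidence across documents. For
independent embeddings we prove an all-or-nothing law against such attacks.
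It holds for every trainer that treats its examples symmetrically and stores
$O(1)$ bits per token, once the attacker has short prompts of random length.
If the clipped excess of membership evidence over surprisal is positive on
average, quasi-polynomially many evaluations recover almost everything. If it
is negative, polynomially many recover almost nothing.

For full-batch gradient descent on fixed-width networks over isotropic
Gaussian embeddings, released with any fixed level of noise, we identify the
threshold and need no prompts. Extraction takes polynomial time when the
divergence between training and held-out first-layer outputs exceeds the
entropy rate of the text, and exponentially many evaluations when it is
smaller. Finally, gradient descent in this model produces both kinds of
separation between memorization and extraction, with no adversarial trainer.
\end{abstract}

\section{Introduction}\label{sec:intro}

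Before a model is released, someone has to judge whether its training text
can be pulled back out. The usual evidence is the model's loss on that text,
or the rate at which decoding reproduces it
\cite{secret,carlini21,hayes-prob}. Che, Xu and Yuan \cite{cxy} proved that
such evidence can mislead in either direction. Their \emph{camouflage tree}
makes a secret conspicuous to a loss-based audit while hiding it among
exponentially many equally likely strings. Their \emph{trigger channel} gives
up the secret while leaving every loss-based score unchanged. Both mechanisms
are designed by hand, and the authors ask whether natural training ever
produces the first. They also observe that their budget, the length of the
attacker's list, is a different resource from the query budget of \cite{lex}.

These separations show what fails to determine extraction. An auditor needs a
quantity that does determine it, against all attacks and for the training
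algorithm actually used. We find such a quantity in an idealized model, in
which the representation of a context is random and must be computed by a
forward pass.

The reason loss is not enough is that an attacker can backtrack. One wrong
token leads to contexts that the trainer never saw. If the model treats those
differently from training contexts, the mistake can be noticed later and
undone. Each token therefore adds uncertainty, and each recognized context
removes some. The cost of extraction is set by the largest amount outstanding
at any time.

\paragraph{Contributions.}
All results are in the random-embedding model of Section~\ref{sec:prelim}.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{A cost law for every trainer} (Section~\ref{sec:one},
Theorem~\ref{thm:one}). For an attack on one document of length $L$, the peak
backlog determines the number of evaluations and the final backlog determines
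the list size. Both hold document by document, within a factor $O(L^2)$. The
language, the trainer and the correlation of an embedding with those of its
prefixes are arbitrary. The optimal search needs the posterior of a prefix, so
the theorem is an essentially lossless reduction from extraction to optimal
membership inference on prefixes.
\item \textbf{An all-or-nothing law for the corpus}
(Section~\ref{sec:all}, Theorem~\ref{thm:all}). Let embeddings be independent
and let the trainer be symmetric with $O(1)$ bits per token, but otherwise
arbitrary. After short prompts of random length, the membership test for a
\emph{single token} decides whether the corpus can be extracted, even by an
attacker who decodes all documents jointly.
\item \textbf{An explicit threshold for gradient descent}
(Section~\ref{sec:gd}, Theorem~\ref{thm:gd}). For fixed-width networks on
isotropic Gaussian embeddings with a noisy release, the threshold is read from
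the first-layer outputs on the training text. This covers full-batch descent
with bounded total step size, and regularized convex training to convergence.
As a consequence, one clipped noisy gradient step and a polynomial-time attack
approach the entropy threshold in the Gaussian differential privacy (GDP) bound
of \cite{cxy}.
\item \textbf{Separations from ordinary training}
(Section~\ref{sec:sep}, Theorem~\ref{thm:sep}). Below the threshold, the rounded
outputs of the trained model form a camouflage tree. This answers the question
of \cite{cxy} within our model. With power-law embeddings and many documents, one
gradient step leaves the corpus extractable from the weights while every
loss-based score has vanishing memorization.
\end{itemize}

\section{Related Work}\label{sec:rw}

\paragraph{Extraction and membership inference.}
Practical attacks search the prefix tree by likelihood
\cite{secret,cooper} or rank generated samples by a membership score
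\cite{carlini21}. DAGER \cite{dagger} grows prefixes using an exact subspace
test on low-rank gradients. The closest general reduction is due to Levi and
Dagan \cite{levi}. It turns a membership test into reconstruction on
distributions that the adversary designs, with polynomially many candidates or
categories to scan. In our setting the language is given and has exponentially
many strings, and we also prove matching lower bounds. Sablayrolles et al.\
\cite{sab} showed that the loss suffices for optimal membership inference under
a Gibbs posterior. Theorem~\ref{thm:gd} is a counterpart for extraction and for
gradient descent.

\paragraph{Thresholds for reconstruction.}
Differential privacy bounds reconstruction by an informed adversary
\cite{bch,hmb,cxy}, and \cite{cbm} locates a transition in the privacy budget
at the effective dimension of the data. Iurada et al.\ \cite{iurada} prove that
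the span of random features identifies the samples once the parameter count is
well above the total dimension of the data. Random embeddings are standard in
the theory of associative memory \cite{nlb,barnfield}, where each association
is retrieved separately. Our attacks use the fact that the associations in a
document form a chain.

\paragraph{Techniques we borrow.}
Our search is a sequential decoder. Its score is the Fano metric
\cite{fano,massey}, and it is classical that the work of such a decoder is
exponential in the dips of the metric along the true path \cite{jb}.
Theorem~\ref{thm:one} carries this principle from noisy channels to arbitrary
trainers and attacks. Related tree problems are studied in \cite{maze,abm}.
The random prompt length in Theorem~\ref{thm:all} is a use of the pinning
argument \cite{montanari,rt}. Theorem~\ref{thm:gd} uses the Wasserstein
continuity of entropy \cite{pw}. The main new steps are the lower bound against
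joint decoding (Lemma~\ref{lem:neg}) and the information estimate for gradient
descent (Lemma~\ref{lem:info}).

\section{Preliminaries and the Extraction Game}\label{sec:prelim}

\subsection{Notation and definitions}

\paragraph{Notation.}
The vocabulary $V$ has size $v\ge2$. There are $n$ documents. Each has its own
public prefix, followed by $L\ge2$ secret tokens, and $N=nL$. Logarithms are
natural and all spaces are standard Borel.

\begin{definition}[random-embedding model]\label{def:model}
Each document has its own tree of \emph{contexts} $u\in V^{<L}$. Embeddings are
generated from the root down: $\phi(u)$ is drawn, with fresh randomness, from a
kernel $\Gamma$ that may depend on $u$ and on the embeddings of the proper
prefixes of $u$. The text $z$ is then drawn token by token. Writing
$\phi_t=\phi(z_{<t})$, the \emph{language} $\pi$ gives the law of $z_t$ as a
function of $(\phi_1,z_1,\dots,z_{t-1},\phi_t)$. The pairs $(\phi_t,z_t)$ are the
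\emph{examples} of the document, and their sequence is its \emph{trace}.
Documents are independent. A \emph{trainer} is any randomized map from the $n$
traces to a release $\theta$.
\end{definition}

\begin{definition}[attack]\label{def:attack}
An attack has side information $\F$, which includes $\theta$, and unlimited
computation. It adaptively \emph{evaluates} $\phi$ at contexts, each after its
parent, and outputs a list of strings in $V^L$ whose proper prefixes it has
evaluated. It \emph{opens} an example when it evaluates that example's context.
\end{definition}

To output the first $t$ tokens of a document correctly, an attack must open $t$
of its examples. Requiring it to evaluate its own output adds at most $L$
evaluations per listed string.

\begin{definition}[backlog]\label{def:backlog}
A \emph{scoring rule} specifies, from $\F$ and the first $t-1$ examples of a
candidate string, a \emph{recognition} $r_t(\phi)$ and a \emph{loss}
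$\ell_t(\phi,y)$ with
\[
\E_{\phi\sim\Gamma}\,e^{r_t(\phi)}\le1,\qquad
\sum_{y\in V}e^{-\ell_t(\phi,y)}\le1 .
\]
Evaluating these along a string defines its \emph{backlog}:
\[
D_1=\ell_1,\qquad D_t=\max\{D_{t-1}-r_t,\,0\}+\ell_t .
\]
\emph{Backlog search} with thresholds $b,b'$ evaluates the root and then every
child context of an evaluated context whose backlog is at most $b$. It lists the
full-length children whose backlog is at most $b'$.
\end{definition}

The \emph{posterior rule} takes $e^{r_t}$ to be the density, relative to
$\Gamma$, of the law of $\phi_t$ given $\F$ and the earlier examples. It takes
$e^{-\ell_t}$ to be the law of $z_t$ given these and $\phi_t$. If the first law has
a singular part, we set $r_t=+\infty$ on a $\Gamma$-null set carrying that part.
For this rule,
\begin{equation}\label{eq:llr}
r_t-\ell_t=(\text{membership log-likelihood ratio of example }t)
-\log\frac1{\pi(z_t\mid\cdot)} .
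\end{equation}
The ratio compares a training continuation of the prefix with a fresh one. The
last term is the \emph{surprisal} of the token.

We also use two notions from \cite{cxy}. The class $\Hloc$ consists of the
$[0,1]$-valued scores that see a model only through its next-token
distributions along the target document. The counterfactual memorization
$\mem_h$ is the expected drop in $h$ when the target is replaced in training by
an independent document. We average it over a target drawn from the language.

\subsection{Threat model}

\paragraph{The trainer.}
It may use any architecture and optimizer on top of the embeddings, and it may
be malicious. As under teacher forcing, it evaluates embeddings only on its
training text. Hence, given the traces and $\theta$, all other embeddings still
follow $\Gamma$.

\paragraph{The attacker of one document (Theorem~\ref{thm:one}).}
It spends its evaluations in the target's tree. Its side information is
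$\theta$ together with any specified information about the other documents and
their trees. This includes the informed adversary of \cite{bch,cxy}.

\paragraph{The attacker of the corpus (Theorems~\ref{thm:all} and~\ref{thm:gd}).}
It starts with $\theta$ and possibly short prompts. It may evaluate anywhere, and
may use progress on one document against the others.

\section{The Cost of Extracting One Document}\label{sec:one}

\begin{theorem}\label{thm:one}
Fix any kernel, language and trainer in Definition~\ref{def:model}, and consider
attacks on one document $z$. Let $D_t$ be its backlog under the posterior rule,
let $D^*=\max_{t<L}D_t$, and let $b,b'\ge0$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*]
\item Backlog search lists $z$ whenever $D^*\le b$ and $D_L\le b'$. In
expectation it makes at most $L^2e^b$ evaluations and lists at most $1+Le^{b'}$
strings.
\item Every attack with at most $Q$ evaluations and a list $\Lambda$ of size at
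most $m$ satisfies
\[
\Pr\big[z\in\Lambda\text{ and }(D^*>b\text{ or }D_L>b')\big]
\le L^2Qe^{-b}+Lme^{-b'} .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:one}. A query budget like that of \cite{lex}
and the list budget of \cite{cxy} thus correspond to the peak and the endpoint
of one curve. Taking $b=\log(L^2Q/\delta)$ and $b'=\log(Lm/\delta)$ gives the
following.

\begin{corollary}[a universal attack]
For every $Q,m\ge1$ and $\delta\in(0,1)$, one backlog search has the following
property against every attack with budgets $(Q,m)$: the probability that the
attack lists $z$ and the search does not is at most $2\delta$. In expectation the
search makes at most $L^4Q/\delta$ evaluations and lists at most $1+L^2m/\delta$
strings.
\end{corollary}

\begin{remark}[when loss is the right measure]
If $r_t\equiv0$, the backlog is the cumulative loss, and the cost is the
reciprocal of the posterior probability of the document. The camouflage tree of
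\cite{cxy} is such a case. Take $\phi(u)$ to be a uniform $k$-subset of $V$, draw
the next token uniformly from it, and let $\theta$ be constant. Then
$D_L=L\log k$. When contexts can be recognized, the same cumulative loss is
compatible with polynomial cost.
\end{remark}

\section{The All-or-Nothing Law for the Corpus}\label{sec:all}

Theorem~\ref{thm:one} does not settle what an uninformed attacker can do to a
corpus. The documents mask one another in the weights, so partial progress on
many of them might unlock the rest. We now rule this out for a large class of
trainers.

From here on, embeddings are \emph{independent}: $\Gamma$ is a fixed law and
$\pi(\cdot\mid\phi_t)$ depends only on the current embedding. The $N$ examples are
then i.i.d., with a law that we call $\D$. A trainer is \emph{symmetric} if the
law of its release is unchanged by permuting the $N$ examples. Full-batch training
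of any network on the embeddings is symmetric, and so is SGD on shuffled
examples.

Draw a prompt length $t_0$ uniformly from $\{0,\dots,T-1\}$. Let $\F$ consist of
$t_0$, $\theta$ and the first $t_0$ examples of each document. The other examples
are \emph{hidden}. By symmetry they share one posterior law given $\F$, which we
write as $e^{s(\phi,y)}\Gamma(d\phi)$. As in \eqref{eq:llr}, $s$ is the membership
log-likelihood ratio of one example minus its surprisal. The \emph{margin}
$\Delta_B$ is the average over the hidden examples of $s$ clipped to $[-B,B]$.

\begin{theorem}\label{thm:all}
Let embeddings be independent and the trainer symmetric, with
$I(\theta;\text{examples})\le\beta N$. Let $\eta\in(0,1]$ and $B\ge\log(2v/\eta)$,
and let the integers $w,T$ satisfy $4(B+\log(2v)+1)/\eta\le w\le T\le L/4$.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*]
\item Outside an event of probability $3/N$, if $\Delta_B\ge\eta$ then a backlog
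search lists every document using $\exp(O(B^2\log N/\eta))$ evaluations. The top
entry of each list is correct except in its last $O(B^2\log N/\eta^2)$ tokens.
\item Every attack with at most $e^B$ evaluations satisfies
\[
\Pr\big[\Delta_B\le-\eta\text{ and it opens at least $nw$ hidden examples}\big]
\le\frac{8\beta w}{\eta T}+\frac{5vB}{\eta^2nw}.
\]
\end{enumerate}
\end{theorem}

The information hypothesis holds whenever the release takes at most $e^{\beta N}$
values. For polynomial budgets take $B=\Theta(\log N)$ and $\log N\ll w\ll T$,
with $v,\beta,\eta$ fixed. A negative margin then confines every attack to $w$
tokens per document on average, barely more than brute force achieves. A positive
margin exposes the whole corpus at quasi-polynomial cost.

The proof is in Appendix~\ref{app:all}. The information that $\theta$ holds about
one more example increases as examples are revealed. It is also bounded, so it is
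nearly constant just after most prompt lengths. The next examples are then nearly
independent given $\F$, and joint decoding has nothing to exploit. Clipping at $B$
is justified because a single example, however recognizable, can at best tell the
attacker which of its $e^B$ evaluations was the right one.

\begin{remark}[symmetry cannot simply be dropped]
Let tokens be uniform, and let each embedding contain $v$ independent uniform
residues modulo $v^{2n}$, one for each token. For each depth, release the sum of
the $n$ residues selected by the documents. For $n\ge2$, each hidden example is
independent of $\F$, so the margin is $-\log v$. Yet trying all $v^n$ token
choices at each depth recovers the corpus with $N$ evaluations, except with
probability $Lv^{-n}$.
\end{remark}

\section{The Threshold for Gradient Descent}\label{sec:gd}

The posterior in the last two theorems may be hard to compute. For gradient
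descent it can be replaced by a low-dimensional histogram.

Let $\phi=(a,g)$, where $a$ is a \emph{state} in a fixed finite set and
$g\sim\Nor(0,I_d)$ is independent of $a$. The language $\pi(y\mid a)$ depends only
on the state. We call $\chi=(a,y)$ the \emph{label} and assume that its law $q$ is
fixed and has full support. The entropy rate is $H_1=-\E\log\pi(y\mid a)$. The
network reads $g$ through a first layer $W\in\R^{K\times d}$ of fixed width $K$.
The release consists of
\[
\Wt=W+\sigma\,\Xi/\sqrt d
\]
and $o(N)$ further bits, computed symmetrically, that describe the other
parameters. Here $\Xi$ has independent standard Gaussian entries and $\sigma>0$ is
an arbitrary constant. Limits are taken as $L\to\infty$ with
$N/d\to\alpha\in(0,\infty)$ and $\log n=o(L)$.

\begin{definition}[regular trainer; profile]\label{def:reg}
A trainer is \emph{regular} if it has the following properties.
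\begin{enumerate}[label=(R\arabic*),leftmargin=*,itemsep=1pt]
\item $W$ is a function of the multiset of examples, and applying an orthogonal
matrix $U_0$ to every $g_i$ turns $W$ into $WU_0^\top$.
\item Every moment of $\|W\|_F$ and of $|Wg_1|$ stays bounded in the limit.
\item Let $k\le d/16$, and write the matrix with rows $g_1,\dots,g_k$ in polar form
$SU$, with $UU^\top=I_k$. Replacing these rows by those of $\sqrt d\,U$ gives
weights $W'$ with $\E\|W-W'\|_F^2=O(k^2/d^2)$.
\end{enumerate}
It has \emph{profile} $(\nu,C)$ if, in probability, $WW^\top\to C$ and the
empirical law of $(\chi_i,Wg_i)_{i\le N}$ converges weakly to $\nu$.
\end{definition}

\begin{proposition}\label{prop:gd}
Let $\mathcal L(\chi,\omega,x)$ have a bounded Lipschitz gradient in $(\omega,x)$,
where $\omega$ has fixed dimension. Fix $\lambda\ge0$ and consider
\[
\frac1d\sum_{i\le N}\mathcal L(\chi_i,\omega,Wg_i)
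+\frac\lambda2\big(|\omega|^2+\|W\|_F^2\big).
\]
Gradient descent from $W=0$ and a fixed $\omega$ is regular, for any number of
steps whose sizes have bounded sum. So is exact minimization, if $\mathcal L$ is
convex and $\lambda>0$. In both cases every sequence of problem sizes has a
subsequence along which there is a profile.
\end{proposition}

Softmax regression with a trained bias for each state is an example. Given a
profile, let $\nu_\sigma$ be $\nu$ with $\Nor(0,\sigma^2I)$ added to its second
coordinate, and let $\gamma=\Nor(0,C+\sigma^2I)$. In the limit, $(\chi,\Wt g)$ has
law $\nu_\sigma$ on training examples and law $q\otimes\gamma$ on held-out
examples. Put
\[
J=\KL(\nu_\sigma\,\|\,q\otimes\gamma).
\]

\begin{theorem}\label{thm:gd}
In this Gaussian model, consider a regular trainer with a profile and an
attacker with no prompts beyond the public prefixes.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*]
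\item If $J>H_1$, an attack running in time polynomial in $N$ lists every document
with probability $1-o(1)$. The top entry of each list is correct except in its
last $O(\log N)$ tokens. The attack depends on the profile and reads only
$(a,\Wt g)$ at the contexts it evaluates.
\item If $J<H_1$, then for every $\eps>0$ there is $c>0$ such that, for large $L$,
every attack with at most $e^{cL}$ evaluations opens at most $\eps N$ examples
with probability at least $1-\eps$. In particular, $e^{o(L)}$ evaluations extract
a given document with probability $o(1)$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:gd}. For softmax regression, $\Wt g$
is the logit vector minus the bias. The attack in (i) then needs only the states,
the biases and the model's predictions, while the attacker in (ii) sees all
weights and whole embeddings. So here a statistic of the outputs along the
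training text is an audit that is both sound and complete, away from equality.

\begin{corollary}[one private gradient step]\label{cor:dp}
Take one state and uniform tokens, so that a document has entropy $H=L\log v$.
Train softmax regression with $P=(v-1)d$ weights by one unit step from zero,
clipping each document's gradient at $(1+d^{-1/4})\sqrt{dL(v-1)/v}$. The release
is $\mu$-GDP \cite{drs} for adding or removing a document, with
$\mu^2\sim L(v-1)/(v\sigma^2)$. Conclusion (i) or (ii) of Theorem~\ref{thm:gd}
holds according as
\[
\lim\Big(\frac{2nH}{P}+\frac{2H}{\mu^2}\Big)
\]
is less than or greater than $1$.
\end{corollary}

By \cite[Theorem 5.1]{cxy}, any $\mu$-GDP release allows extraction with list
size $m$ with probability at most $\Phi(\Phi^{-1}(me^{-H})+\mu)$, where $\Phi$ is
the standard normal distribution function. This tends to zero if
$\mu^2\le(2-\eta)H$ and $\log m=o(L)$. At $\mu^2\sim(2+\eta)H$, and with $P/N$ a
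large constant, the corollary lists all documents in polynomial time without
prior knowledge of any of them. A large candidate set therefore does not by itself
add computational protection to the privacy guarantee.

For $v=2$, the threshold corresponds to a next-token training accuracy of
$\Phi(\sqrt{2\log2})\approx0.88$. Just above it the corpus is recoverable, although
greedy decoding typically fails within a few tokens.

\begin{remark}[the obstacle can be purely computational]
In Corollary~\ref{cor:dp}, fix $\alpha$ and $\eps$ and take $\sigma$ small. With
high probability clipping is inactive, and a least-squares fit of the unclipped
update over all corpora has weights within $4\sigma\sqrt K$ of $W$. If a candidate
corpus misses $\eps N$ training contexts, these contribute an independent Gaussian
term to the difference. That term has variance $\Omega(\eps/d)$ in $d$ directions,
so the candidate comes this close with probability $(O(\sigma^2/\eps))^{d/2}$. A
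union bound over $v^N$ candidates shows that exhaustive search recovers all but
$\eps N+n$ tokens, even when $J<H_1$.
\end{remark}

\section{Separations Produced by Ordinary Training}\label{sec:sep}

Suppose that a model is served with its vectors $g$ kept private. At a context $u$
it returns $o(u)$, consisting of the state and the cell containing $\Wt g(u)$ in a
fixed finite partition of $\R^K$ into boxes with nonempty interiors. The \emph{type} of a string is the
histogram of the pairs (output, next token) along it.

\begin{theorem}\label{thm:sep}
Take limits as in Section~\ref{sec:gd}.
\begin{enumerate}[label=\textbf{(\roman*)},leftmargin=*]
\item \textbf{Camouflage.} Let a regular trainer have a profile with $0<J<H_1$.
Reveal $\theta$, all other documents, the outputs at all contexts and the type of
the target. The target is then exactly uniform on the strings of that type. For
each $\eta>0$, there are at least $e^{(H_1-J-\eta)L}$ such strings with probability
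$1-o(1)$. Yet for a suitable partition, a score that reads only the outputs along
the target has $\mem_h\to1$.
\item \textbf{A blind spot.} Take one state, uniform tokens and $g\sim\Nor(0,\Sigma)$,
where $\Sigma=\mathrm{diag}(j^{-p})_{j\le d}$ and $p>1$. Train softmax regression by
one gradient step from zero, with no clipping or noise, and regard the random
embedding as part of the model. Suppose that $n/L^{1+2p}\to\infty$ and
$\lim 2nH/P<1$. Then $\sup_{h\in\Hloc}|\mem_h|\to0$, while an attack with access to
the weights and embeddings lists every document in polynomial time with
probability $1-o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Part (i) gives the flat posterior of the
construction in \cite{cxy}, with branching factor essentially at least
$e^{H_1-J}$. It applies to one gradient step on uniformly random text when
$\lim2nH/P>1$, so the geometry is created by training and is not inherited from the
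data. Part (ii) shows that the audit of Theorem~\ref{thm:gd} relies on isotropy.
Unlike the trigger channel, it comes from honest training on the target itself.
On the other hand, its attack needs the weights, and its invisibility holds only in
the limit.

\section{Discussion and Conclusion}

The main limitation is the embedding model. Our lower bounds treat the network
that computes embeddings as a random oracle, and we make no claim that they hold
for a particular transformer. Theorems~\ref{thm:one} and~\ref{thm:all} count
evaluations and not the time needed to compute a posterior. The corpus theorems
need independent embeddings and symmetry, which excludes SGD that batches whole
documents. Theorem~\ref{thm:gd} needs a fixed width and $\sigma>0$, and leaves the
case $J=H_1$ open. We report no experiments. Natural next steps are a corpus
theorem for correlated embeddings and an explicit threshold for wide networks.

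Within the model, memorization becomes extraction when membership evidence keeps
pace with the surprisal of the text. An audit that records only loss omits the
model's ability to recognize a training context, and can therefore overestimate
the cost of extraction by an exponential factor.

\section*{Ethical Considerations}

This work is theoretical and involves no personal data or deployed system. The
search we analyze could inform attacks, but its ingredients are public. The
analysis identifies a way in which current audits can overstate safety, which is
useful to those who decide whether to release a model.

\appendix

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

For a string $x$ and positions $i\le t$, define the \emph{deficit}
\[
\df_x(i,t)=\ell_i+\sum_{j=i+1}^t(\ell_j-r_j),
\]
evaluated along $x$. Unrolling Definition~\ref{def:backlog} shows that the backlog
of $x$ at $t$ is $\max_{i\le t}\df_x(i,t)$.

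\begin{lemma}[wrong branches]\label{lem:wrong}
Fix any scoring rule. Let $\mathcal W_{i,t}$ be the set of strings of length $t$
that first differ from $z$ at position $i$. Given $\F$ and the trace of $z$,
\[
\E\sum_{x\in\mathcal W_{i,t}}e^{-\df_x(i,t)}\le1 .
\]
\end{lemma}

\begin{proof}
For $t=i$ the sum is $\sum_{y\ne z_i}e^{-\ell_i(\phi_i,y)}\le1$. Passing from $t$ to
$t+1$ multiplies the term of $x$ by
$e^{r_{t+1}(\phi(x))}\sum_ye^{-\ell_{t+1}(\phi(x),y)}$. The context $x$ is not a
training context. So, given also the embeddings of its proper prefixes, $\phi(x)$
has law $\Gamma$, and the multiplier has conditional mean at most $1$.
\end{proof}

\paragraph{Part (i).}
If $D^*\le b$ and $D_L\le b'$, the search never discards a prefix of $z$. A string
$x\in\mathcal W_{i,t}$ with $t<L$ is evaluated only if $\df_x(i,t)\le b$. By
Lemma~\ref{lem:wrong}, the expected number of these is at most $e^b$ for each pair
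$(i,t)$. The expected number of evaluations is therefore at most
$L+\binom L2e^b\le L^2e^b$. The same count at $t=L$ bounds the expected number of
wrong listed strings by $Le^{b'}$.

\paragraph{Part (ii).}
Fix $i\le t$. Condition on $\F$, the attack's coins and
$(\phi_1,z_1,\dots,z_{i-1},\phi_i)$. Let $\E_0$ refer to the experiment in which all
remaining embeddings of the tree are drawn from $\Gamma$.

Let $x$ be a string of length $t$ that extends $z_{<i}$. Let $\mathcal G_x$ be the
family of embeddings at contexts that do not have $x$ as a prefix. Let $A_x$ be the
event that the attack evaluates $x$ (if $t<L$) or lists $x$ (if $t=L$). No extension
of $x$ can be evaluated before $x$, so $A_x$ is determined by $\mathcal G_x$.

In the true experiment, the path is generated by the posterior kernels and the
embeddings off the path by $\Gamma$. Hence, wherever $r_{i+1},\dots,r_t<\infty$, the
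measure $\Pr[z_{\le t}=x,\ \mathcal G_x\in\cdot\,]$ has density $e^{-\df_x(i,t)}$
relative to the law of $\mathcal G_x$ under $\E_0$. An infinite recognition on the
true path makes its deficit $-\infty$, so that case does not contribute below. For
any real $c$,
\[
\Pr\big[A_{z_{\le t}},\ \df_z(i,t)>c\big]
=\E_0\sum_x\mathbf 1_{A_x}\mathbf 1\{\df_x(i,t)>c\}\,e^{-\df_x(i,t)}
\le e^{-c}\,\E_0\sum_x\mathbf 1_{A_x}.
\]
The last sum is at most $Q$ if $t<L$ and at most $m$ if $t=L$. If $z\in\Lambda$, then
$A_{z_{\le t}}$ holds for all $t$. Take $c=b$ for $t<L$ and $c=b'$ for $t=L$, and sum
over the pairs $(i,t)$. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

In both lemmas below, embeddings are independent, the trainer is symmetric, and
$\F$ consists of $\theta$ and prompts of a fixed length $t_0\ge0$. The hidden
examples are exchangeable given $\F$. We move the root of each tree to the end of
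its prompt. Embeddings outside these subtrees are either known from $\F$ or
independent of everything else, so an attack can simulate them.

\subsection{Positive margin}

\begin{lemma}\label{lem:pos}
Let $s(\phi,y)$ be determined by $\F$, with $|s|\le B$ and
$\E_\Gamma\sum_ye^{s(\phi,y)}\le1$. Let $\eta>0$ and put
$b=B+\log v+3B^2\log N/\eta$. Outside an event of probability $3/N$, if the average
of $s$ over the hidden examples is at least $\eta$, then a backlog search lists every
document with at most $N^3e^b$ evaluations. Moreover, in each list the string with
the largest total of $s$ is correct except in its last $2(b+2\log N)/\eta$ tokens.
\end{lemma}

\begin{proof}
Use the scoring rule $r(\phi)=\log\sum_ye^{s(\phi,y)}$, $\ell=r-s$, with both
thresholds equal to $b$. Then $r\le B+\log v$ and
$\df(i,t)=r_i-\sum_{j=i}^ts_j$.

Condition on $\F$ and on a multiset of hidden examples with average score at least
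$\eta$. A window of $w$ consecutive examples is a sample without replacement. By
Hoeffding's inequality for such samples \cite{hoeffding}, its total score is below
$w\eta/2-c$ with probability at most
\[
\exp\Big(-\frac{(w\eta/2+c)^2}{2wB^2}\Big)\le e^{-\eta c/B^2}.
\]
Take $c=3B^2\log N/\eta$. There are at most $N^2$ windows. So, except with
probability $1/N$, all documents satisfy
\begin{equation}\label{eq:windows}
\df_z(i,t)\le b-\eta(t-i+1)/2\qquad\text{for all }i\le t,
\end{equation}
and all are listed.

The count in Theorem~\ref{thm:one}(i) holds for any scoring rule. It gives at most
$nL^2e^b$ expected evaluations, hence at most $N^3e^b$ except with probability $1/N$.

A string $x\in\mathcal W_{i,L}$ scores at least as much as $z$ only if
$\df_x(i,L)\le\df_z(i,L)$. Given the trace, Lemma~\ref{lem:wrong} bounds the expected
number of such strings by $e^{\df_z(i,L)}$. Under \eqref{eq:windows} this is at most
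$N^{-2}$ when $L-i+1\ge2(b+2\log N)/\eta$. Summing over documents and positions
contributes the last $1/N$.
\end{proof}

\subsection{Negative margin}

\begin{lemma}\label{lem:neg}
Let $\psi(d\phi,y)=e^{s(\phi,y)}\Gamma(d\phi)$ be a probability law determined by
$\F$. Fix an attack with at most $Q\le e^B$ evaluations, where $B\ge0$. List the
hidden examples $X'_1,X'_2,\dots$ in the order in which it opens them, followed by
the unopened ones in a fixed order.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Given $\F$, this sequence has the same law as the hidden examples listed in
a fixed order.
\item Let $\eta>0$ and $k=nw$, where $4(B+\log(2v)+1)/\eta\le w\le L-t_0$. Put
$\mathcal K=\E\,\KL(\law(X'_1,\dots,X'_k\mid\F)\,\|\,\psi^{\otimes k})$. Then
\[
\Pr\Big[\text{at least $k$ are opened and }
\sum_{i\le k}\min\{s(X'_i),B\}\le-\frac{\eta k}2\Big]
\le\frac{4(\mathcal K+\log2)}{\eta k}.
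\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1 (lazy generation).}
We may assume that no evaluation is repeated. Keep a \emph{frontier} for each
document, initially its root. When the attack evaluates a frontier, take the next
unused example $(\phi,y)$ from a fixed listing, answer $\phi$, and move that frontier
to its child $y$. Answer every other evaluation with a fresh draw from $\Gamma$. A
new frontier has never been evaluated, because parents are evaluated first.

This reproduces the true experiment. Indeed, the position opened next is determined
by $\F$, the coins, the fresh draws and the examples already opened. Given these,
the unopened examples remain exchangeable. So the conditional law of the next
example does not depend on which position is opened. Induction proves the claim,
and with it (a).

\emph{Step 2 (independent examples).}
Let $A$ be the event in (b). Fix $\F$ and the coins, and run Step~1 with examples
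drawn i.i.d.\ from $\psi$. After the $k$th opening, answer with fresh draws only, and
pad the run to exactly $Q$ answers $\phi^1,\dots,\phi^Q$. Neither change affects $A$.

A \emph{pattern} is a set $\mathcal O\subseteq\{1,\dots,Q\}$ of $k$ opening times
together with tokens $(y_i)_{i\in\mathcal O}$. It is \emph{consistent} with a sequence
of answers if replaying those answers and tokens makes the attack hit frontiers at
exactly these times, up to the last of them. On the event that a given pattern
occurs, the answers have density
\[
\mathbf 1\{\text{consistent}\}\prod_{i\in\mathcal O}e^{s(\phi^i,y_i)}
\]
relative to $\Gamma^{\otimes Q}$. The answers determine which contexts are evaluated.
A consistent pattern is then determined by its $n$ final frontiers, each of which is a
root or a child of an evaluated context. So each sequence of answers has at most
$(vQ+1)^n$ consistent patterns.

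Put $\rho(\phi)=\sum_ye^{s(\phi,y)}$, so that $\E_\Gamma\rho=1$. Considering the cases
$s\le B$ and $s>B$ gives
\[
e^{s(\phi,y)}\le e^{\min\{s(\phi,y),B\}}\big(1+e^{-B}\rho(\phi)\big).
\]
On $A$, the density is thus at most $e^{-\eta k/2}\prod_{i\le Q}(1+e^{-B}\rho(\phi^i))$.
Summing over patterns and integrating,
\[
\Pr\nolimits_\psi[A]\le(vQ+1)^n\,e^{-\eta k/2}\,(1+e^{-B})^Q
\le e^{\,n(B+\log(2v)+1)-\eta k/2}\le e^{-\eta k/4}.
\]

\emph{Step 3 (transfer).}
Given $\F$, the indicator of $A$ is the same randomized function of
$X'_1,\dots,X'_k$ in both experiments. The divergence between Bernoulli laws with means
$p_1$ and $p_0$ is at least $p_1\log(1/p_0)-\log2$. Data processing and averaging over
$\F$ give $\mathcal K\ge\Pr[A]\,\eta k/4-\log2$.
\end{proof}

\subsection{Assembly}

Write $s^B$ for the clipped posterior score.

\paragraph{Part (i).}
We have $\E_\Gamma\sum_ye^{s^B}\le1+ve^{-B}\le e^{\eta/2}$. Apply
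Lemma~\ref{lem:pos} to $s^B-\eta/2$, with bound $B+1$ and margin $\eta/2$.

\paragraph{Part (ii).}
List the examples as $X_1,\dots,X_N$ and put
$\iota(j)=I(X_{j+1};\theta,X_1,\dots,X_j)$. By exchangeability, $\iota$ is
nondecreasing. By independence of the examples and the chain rule,
$\sum_{j<N}\iota(j)\le\beta N$. Hence $\iota(j)\le2\beta$ for $j\le N/2$. In particular
the posterior $\psi$ of one hidden example has a density, as assumed in the definition
of $s$.

Let $k=nw$. For prompt length $t_0$, the chain rule gives
\[
\mathcal K=\sum_{j<k}\iota(nt_0+j)-k\,\iota(nt_0)
\le k\big[\iota(n(t_0+w))-\iota(nt_0)\big].
\]
Summed over $t_0<T$, the bracket telescopes to at most $2\beta w$. So the average of
$\mathcal K$ is at most $2\beta wk/T$. Since $s^B\ge\min\{s,B\}$,
Lemma~\ref{lem:neg}(b) yields
\begin{equation}\label{eq:first}
\Pr\Big[\text{at least $k$ are opened},\ \sum_{i\le k}s^B(X'_i)\le-\frac{\eta k}2\Big]
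\le\frac{8\beta w}{\eta T}+\frac{4\log2}{\eta k}.
\end{equation}

Let $M_-$ be the average of the negative part of $s^B$ over the hidden examples. Since
$ce^{-c}\le1/e$,
\[
\E M_-\le\E\,\E_\Gamma\sum_ye^{s}\max\{-s,0\}\le v/e .
\]
If $\Delta_B\le-\eta$, then the average of $|s^B|$ is at most $2M_-$, and that of
$(s^B)^2$ is at most $2BM_-$. By Lemma~\ref{lem:neg}(a), $X'_1,\dots,X'_k$ is a sample
without replacement from the hidden examples. Chebyshev's inequality gives
\[
\Pr\Big[\Delta_B\le-\eta,\ \sum_{i\le k}s^B(X'_i)>-\frac{\eta k}2\Big]
\le\frac{8B\,\E M_-}{\eta^2k}\le\frac{3vB}{\eta^2k}.
\]
Add this to \eqref{eq:first} and use $4\log2\le2vB/\eta$. \qed

\section{Proofs for Section~\ref{sec:gd}}\label{app:gd}

Matrix norms are Frobenius norms unless marked otherwise. We write $\ent$ for
differential entropy and $\xi$ for independent standard Gaussian noise of the
appropriate shape.

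\subsection{Two preliminary estimates}

For $k\le d/16$, let $G_k=SU$ be as in (R3) and put
\[
\mathbf x=G_kW^\top,\qquad\tau=\sqrt d\,UW^\top,\qquad
\zeta=\|S/\sqrt d-I\|_{\mathrm{op}} .
\]
The singular values of $G_k$ lie within $\sqrt k+c$ of $\sqrt d$ with probability at
least $1-2e^{-c^2/2}$ \cite{vershynin}. So $\zeta=O(\sqrt{k/d})$ in every $L^p$, and
$\zeta\le1/2$ except with probability $e^{-\Omega(d)}$. Since
$\mathbf x=S\tau/\sqrt d$, we have $\|\mathbf x-\tau\|\le\zeta\|\tau\|$. Hence
$\|\tau\|\le2\|\mathbf x\|$ when $\zeta\le1/2$, and always $\|\tau\|\le\sqrt d\|W\|$.
Under (R1) and (R2) it follows that, in every $L^p$,
\begin{equation}\label{eq:tau}
\|\mathbf x\|,\ \|\tau\|=O(\sqrt k),\qquad\|\mathbf x-\tau\|=O(k/\sqrt d).
\end{equation}

The next lemma is a form of the continuity estimate of \cite{pw}.

\begin{lemma}\label{lem:ent}
If $Y,Y'\in\R^m$ have finite second moments and $\E|Y-Y'|^2\le\delta^2m$, then
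\[
|\ent(Y+\sigma\xi)-\ent(Y'+\sigma\xi)|
\le m\Big(\frac\delta\sigma+\frac{\delta^2}{2\sigma^2}\Big).
\]
The same holds for entropies conditional on a common variable.
\end{lemma}

\begin{proof}
Let $e^{-\Psi}$ be the density of $Y+\sigma\xi$. Differentiating under the integral gives
$\nabla\Psi(c)=\E[\xi\mid Y+\sigma\xi=c]/\sigma$ and $\nabla^2\Psi\preceq I/\sigma^2$.
Therefore
\[
\ent(Y'+\sigma\xi)\le\E\Psi(Y'+\sigma\xi)
\le\ent(Y+\sigma\xi)+\E\langle\nabla\Psi(Y+\sigma\xi),Y'-Y\rangle
+\frac{\delta^2m}{2\sigma^2}.
\]
Apply Cauchy--Schwarz with $\E|\nabla\Psi(Y+\sigma\xi)|^2\le m/\sigma^2$, and then
exchange $Y$ and $Y'$. The conditional version follows by Jensen's inequality.
\end{proof}

\subsection{The information held about a small part of the corpus}

The divergence $J$ is finite, because $\nu$ has finite moments and the conditional
densities of $\nu_\sigma$ are bounded.

\begin{lemma}\label{lem:info}
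For a regular trainer with a profile, if $k/N\to\eps$ with $\eps>0$ small, then
\[
I(\theta;X_1,\dots,X_k)\le k\big(J+O(\sqrt\eps)+o(1)\big),
\]
where the implied constant does not depend on $\eps$.
\end{lemma}

\begin{proof}
Write $X=(X_1,\dots,X_k)$, and let $\boldsymbol\chi$ be its labels. The extra bits of
$\theta$ contribute $o(N)$. The information $I(\Wt;X)$ is at most the expected
divergence of $\law(\sqrt d\,\Wt^\top\mid X)$ from the fixed law $\gamma^{\otimes d}$.
That law is invariant under rotations of $\R^d$. Complete $U$ to an orthogonal matrix by
rows $U_\perp$ that depend only on $X$. In this basis, $\sqrt d\,\Wt^\top$ has the blocks
$\tau+\sigma\xi$ and $M+\sigma\xi'$, where $M=\sqrt d\,U_\perp W^\top$. By the chain rule
and convexity,
\begin{equation}\label{eq:split}
I(\Wt;X)\le\E\,\KL\big(\law(\tau+\sigma\xi\mid X)\,\|\,\gamma^{\otimes k}\big)
+\E\,\KL\big(\law(M+\sigma\xi'\mid X,\tau)\,\|\,\gamma^{\otimes(d-k)}\big).
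\end{equation}

\emph{Step 1 (the second term).}
A rotation that fixes $g_1,\dots,g_k$ preserves the law of the other examples. By (R1) it
fixes $\tau$ and rotates $M$. So, given $(X,\tau)$, the law of $M$ is invariant under
orthogonal maps on the left. Let $Z$ be an independent standard Gaussian $(d-k)\times K$
matrix. We can then realize $M$ as $Z(Z^\top Z)^{-1/2}(M^\top M)^{1/2}$, while
$ZC^{1/2}+\sigma\xi'$ has law $\gamma^{\otimes(d-k)}$. By joint convexity of the
divergence, the second term of \eqref{eq:split} is at most
\[
\frac{\E\|M-ZC^{1/2}\|^2}{2\sigma^2}
\le\frac d{\sigma^2}\,\E\|A^{1/2}-C^{1/2}\|^2+O(1),\qquad
A=\frac{M^\top M}{d-k}=\frac{dWW^\top-\tau^\top\tau}{d-k}.
\]
Here we used $\E\|(Z^\top Z)^{1/2}-\sqrt{d-k}\,I\|^2=O(1)$.

By \eqref{eq:tau} and (R2), $\E\|A-C\|^2=O(\eps^2)+o(1)$. Let $\Pi$ project onto the range
of $C$. Since $0\preceq A\preceq2WW^\top$, we have $A-\Pi A\Pi\to0$ in $L^2$. The matrix
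square root is $\frac12$-H\"older, so $\E\|A^{1/2}-(\Pi A\Pi)^{1/2}\|^2\to0$. The matrix
$C$ is positive definite on its range, so
$\|(\Pi A\Pi)^{1/2}-C^{1/2}\|=O(\|A-C\|)$. The second term is therefore
$O(\eps^2d)+o(d)=k(O(\eps)+o(1))$.

\emph{Step 2 (coupling to independent outputs).}
For every $i\le N$, independently draw a point from $\nu(\cdot\mid\chi_i)$. Within each
label class, match these points to the vectors $Wg_i$ at least total squared distance,
breaking ties uniformly. Let $x_i^\circ$ be the point matched to $Wg_i$.

Given the labels, the vectors $Wg_i$ are exchangeable within classes. The matching
therefore arranges the drawn points uniformly within classes, and the $x_i^\circ$ are still
independent with laws $\nu(\cdot\mid\chi_i)$. In each class both empirical laws converge
weakly to the same limit and have bounded expected fourth moments. So their expected squared
Wasserstein distance tends to zero. By exchangeability, the matrix $\mathbf x^\circ$ with
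rows $x_1^\circ,\dots,x_k^\circ$ satisfies $\E\|\mathbf x-\mathbf x^\circ\|^2=o(k)$.

\emph{Step 3 (removing the dependence on $G_k$).}
Let $W'$ be as in (R3) and put $\tau'=\sqrt d\,UW'^\top$. Condition on $X$, and rotate
$\R^d$ so that the rows of $U$ become the first $k$ coordinate vectors. By (R1) this leaves
$\tau'$ unchanged, and the other examples keep their law. The rotated modified dataset does
not involve $G_k$. Thus $\law(\tau'\mid X)=\law(\tau'\mid\boldsymbol\chi)$.

By (R3), \eqref{eq:tau} and Step~2, any two of $\tau$, $\tau'$ and $\mathbf x^\circ$ have
expected squared distance $k(O(\eps)+o(1))$. Write $\approx$ for equality up to
$k(O(\sqrt\eps)+o(1))$. Lemma~\ref{lem:ent} gives
\[
\ent(\tau+\sigma\xi\mid X)\approx\ent(\tau'+\sigma\xi\mid X)
=\ent(\tau'+\sigma\xi\mid\boldsymbol\chi)
\approx\ent(\mathbf x^\circ+\sigma\xi\mid\boldsymbol\chi).
\]
The log-density of $\gamma$ is quadratic, so Cauchy--Schwarz also gives
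$\E\log\gamma^{\otimes k}(\tau+\sigma\xi)\approx
\E\log\gamma^{\otimes k}(\mathbf x^\circ+\sigma\xi)$. Hence the first term of
\eqref{eq:split} is
\[
\approx\E\,\KL\big(\law(\mathbf x^\circ+\sigma\xi\mid\boldsymbol\chi)\,\|\,
\gamma^{\otimes k}\big)=kJ.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gd}}

Given the data, the vectors $\Xi g_i/\sqrt d$ are jointly Gaussian with covariances
$(\langle g_i,g_j\rangle/d)I$. These converge to $\mathbf 1\{i=j\}I$ in probability,
uniformly in $i,j$. A variance computation for bounded Lipschitz test functions then shows
that the empirical law of $(\chi_i,\Wt g_i)$ converges to $\nu_\sigma$. Also
$\Wt\Wt^\top\to C+\sigma^2I$.

Fix $\delta>0$. The Donsker--Varadhan variational formula provides a bounded Lipschitz $f$,
independent of $N$, with
\[
\E_{q\otimes\gamma}\,e^f=1,\qquad J-\delta\le\E_{\nu_\sigma}f\le J .
\]
We may take $f$ piecewise linear with finitely many pieces. Let
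$Z_\theta=\E_{\D}\,e^{f(\chi,\Wt g)}$, where $\theta$ is held fixed and the example is fresh.
Then $\log Z_\theta$ is bounded and tends to zero in probability. Define
\[
s(\phi,y)=f(\chi,\Wt g)+\log\pi(y\mid a)-\log Z_\theta .
\]
This score is bounded, and $\psi=e^s\,\Gamma$ is a probability law with density
$e^f/Z_\theta$ relative to $\D$. The average of $s$ over the training examples converges in
probability to $\E_{\nu_\sigma}f-H_1$.

\paragraph{Part (i).}
Take $\delta=(J-H_1)/4$, and replace $\log Z_\theta$ in $s$ by the constant $\delta$. The new
score reads only $(a,\Wt g)$ and the token. With probability $1-o(1)$ it satisfies the
normalization in Lemma~\ref{lem:pos}, an event determined by $\theta$. With probability
$1-o(1)$ it also has average at least $\delta$. Apply the lemma with constant $B$ and $\eta$,
stopping the search after $N^3e^b=N^{O(1)}$ evaluations.

\paragraph{Part (ii).}
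Put $\eta=H_1-J$. Take a small $\eps_0\le\eps$, and set $\delta=\sqrt{\eps_0}$,
$w=\lfloor\eps_0L\rfloor$, $k=nw$ and $B=\eta\eps_0L/5$. For large $L$ these satisfy the
hypothesis of Lemma~\ref{lem:neg}(b), with $t_0=0$. By Lemma~\ref{lem:info},
\[
\mathcal K=I(\theta;X_1,\dots,X_k)-k\,\E\big[f(\chi_1,\Wt g_1)-\log Z_\theta\big]
\le k\big(O(\sqrt{\eps_0})+o(1)\big).
\]
By Lemma~\ref{lem:neg}(a) and sampling without replacement, $k^{-1}\sum_{i\le k}s(X'_i)$
converges in probability to a number at most $-\eta$. So an attack with $e^B$ evaluations
opens $k$ or more examples with probability at most $O(\sqrt{\eps_0})/\eta+o(1)$, uniformly
over attacks. Choose $\eps_0$ to make this less than $\eps$, and take $c=\eta\eps_0/5$.

Finally, suppose an attack extracts a given document with probability $p_0$ using $e^{o(L)}$
evaluations. By symmetry it can be run for each of the $n$ documents, still with $e^{o(L)}$
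evaluations. This opens at least $p_0N$ examples in expectation. Hence $p_0\le2\eps$ for
every $\eps$ and all large $L$. \qed

\subsection{Proof of Proposition~\ref{prop:gd}}

Property (R1) is immediate. Let $G$ have rows $g_1,\dots,g_N$, and put
$\kappa=1+\|G\|_{\mathrm{op}}/\sqrt d$. By the singular value bound, $\E e^{c\kappa^2}=O(1)$ in
the limit for each fixed $c$.

Write $\Theta=(\omega,W)$, and let $F$ be the gradient of the objective. Its data term has norm
$O(\kappa)$, and $F$ is $O(\kappa^2)$-Lipschitz. Hence all iterates, and the minimizer, have
norm $O(\kappa)$. Let $F'$ and $\Theta'$ come from a second dataset whose matrix has operator
norm $O(\kappa\sqrt d)$. For step sizes $\eta_j$, the discrete Gr\"onwall inequality gives
\begin{equation}\label{eq:pert}
\|\Theta-\Theta'\|\le e^{O(\kappa^2)}\sum_j\eta_j\,\|F(\Theta_j)-F'(\Theta_j)\| ,
\end{equation}
and likewise for each intermediate iterate. For the minimizer, strong convexity gives
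\eqref{eq:pert} with the single term $\lambda^{-1}\|F(\Theta)-F'(\Theta)\|$. By H\"older's and
Minkowski's inequalities, it suffices to bound each difference of gradients in every $L^p$,
uniformly in $j$.

\emph{(R2).}
Deleting the first example changes $F$ by $O((1+|g_1|)/d)$. So at each iterate,
$|W_jg_1-W'_jg_1|\le e^{O(\kappa^2)}(1+|g_1|)^2/d$. The matrix $W'_j$ is independent of $g_1$
and has bounded moments. Therefore $|W_jg_1|$ has bounded moments, uniformly in $j$. In
particular, \eqref{eq:tau} holds at every iterate.

\emph{(R3).}
The replacement changes $G_k$ by $\zeta\sqrt d$ in operator norm. At a given iterate, it changes
the first $k$ outputs from $\mathbf x$ to $\tau$. Since the gradient of $\mathcal L$ is bounded
and Lipschitz,
\[
\|F-F'\|=O\Big(\frac{\sqrt k\,\zeta\sqrt d+\kappa\sqrt d\,\|\mathbf x-\tau\|}d\Big).
\]
By \eqref{eq:tau}, this is $O(k/d)$ in every $L^p$.

\emph{The profile.}
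Let $Y$ be an entry of $WW^\top$, or the training average of a bounded Lipschitz function of
$(\chi_i,Wg_i)$. Restrict to the event $\kappa\le\kappa_0$, which has probability $1-o(1)$ for a
large constant $\kappa_0$. With the labels fixed, changing $G$ to $G'$ changes $F$ by
$O(\|G-G'\|/\sqrt d)$ at the iterates. By \eqref{eq:pert}, $Y$ is $O(N^{-1/2})$-Lipschitz in $G$ on
this event. Gaussian concentration, applied to a Lipschitz extension, shows that $Y$ concentrates
given the labels.

Changing $m$ labels changes $F$ by $O(\sqrt{m/d})$, and hence changes $Y$ by $O(\sqrt{m/N})$. Two
independent label sequences agree, after a permutation, in all but $O_P(\sqrt N)$ places. So two
independent runs give values of $Y$ that differ by $o_P(1)$. Thus $Y$ is within $o_P(1)$ of its
median. Tightness from (R2), and a diagonal argument over a countable convergence-determining family
of test functions, give the subsequence. \qed

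\subsection{Proof of Corollary~\ref{cor:dp}}

Identify the logit vectors with zero sum with $\R^K$, where $K=v-1$. The residuals
$R_i=e_{y_i}-v^{-1}\mathbf 1$ satisfy $|R_i|^2=K/v$ and $\E R_iR_i^\top=I/v$. Without clipping,
$W=d^{-1}\sum_iR_ig_i^\top$.

Given the tokens, a document's gradient has $d$ independent Gaussian columns, each with expected
squared norm $LK/v$. By Bernstein's inequality, it is clipped with probability $e^{-\Omega(\sqrt d)}$.
So with probability $1-o(1)$ no document is clipped, and we may analyze extraction for the unclipped
trainer. The clipped sum, divided by $d$, has sensitivity $(1+d^{-1/4})\sqrt{LK/(vd)}$, and the noise
has standard deviation $\sigma/\sqrt d$. The Gaussian mechanism is $\mu$-GDP with $\mu$ equal to the
ratio of these \cite{drs}.

We have $WW^\top\to(\alpha/v)I$. Given $y_1$, the vector $Wg_1$ converges in law to
$\Nor(R_1,(\alpha/v)I)$. This identifies every subsequential profile in Proposition~\ref{prop:gd}.
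Hence
\[
J=\frac{K/v}{2(\alpha/v+\sigma^2)},\qquad
\frac{H_1}J=\frac{2\alpha\log v}K+\frac{2v\sigma^2\log v}K
=\lim\Big(\frac{2nH}P+\frac{2H}{\mu^2}\Big).
\]
Theorem~\ref{thm:gd} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\paragraph{Part (i).}
Condition on $\theta$, the other documents with their trees, and the type of the target. Let
$\mathcal T$ be the set of sequences of $L$ pairs with this type. By symmetry, the target's sequence
$(o_t,z_t)_{t\le L}$ is uniform on $\mathcal T$. The outputs off its path are i.i.d.\ with a law
$\gamma_\theta$, which almost surely has full support. Therefore the probability of a given text $z$
together with a given tree of outputs is
\[
\varpi\cdot\mathbf 1\{z\text{ has the given type in this tree}\}\cdot\prod_u\gamma_\theta(o(u)),
\qquad
\varpi=\Big(|\mathcal T|\prod_{t\le L}\gamma_\theta(o_t)\Big)^{-1}.
\]
The factor $\varpi$ depends on the path only through its type. So the posterior of $z$ is uniform on
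the strings of that type. Summing the display shows that there are at most $m$ such strings with
probability at most $m\varpi$.

Let $\bar\nu$ and $\bar\nu_0$ be the laws of the pair (output, token) under $\nu_\sigma$ and under
$q\otimes\gamma$. The target's examples are a sample without replacement, so its normalized type
converges to $\bar\nu$. Also $\gamma_\theta(o)\pi(y\mid a)\to\bar\nu_0(o,y)$. By Stirling's formula and
data processing,
\[
\frac1L\log\varpi\ \longrightarrow\ \KL(\bar\nu\,\|\,\bar\nu_0)-H_1\le J-H_1
\]
in probability. Taking $m=e^{(H_1-J-\eta)L}$ proves the count.

Since $J>0$, some partition has $\bar\nu\ne\bar\nu_0$. The normalized type of a document left out of
training converges to $\bar\nu_0$. Let $h$ indicate that the normalized type is closer to $\bar\nu$ than
to $\bar\nu_0$. Then $\mem_h\to1$.

\paragraph{Part (ii).}
The step size only rescales $W$, so take $W=d^{-1}\sum_iR_ig_i^\top$. The vectors $\Sigma^{-1/2}g$ are
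isotropic, and $W\Sigma^{-1/2}$ is the unclipped update of Corollary~\ref{cor:dp} for these vectors. The
attacker forms this matrix, adds noise with a sufficiently small constant $\sigma$, and applies
Theorem~\ref{thm:gd}(i).

A score in $\Hloc$ sees only $G_*W^\top$, where $G_*\in\R^{L\times d}$ holds the target's embeddings. Use
the subscript $-$ for the other $n-1$ documents, and $\circ$ for the remaining training document, which is
the target or its replacement. Then
\[
d\,G_*W^\top=G_*G_-^\top R_-+G_*G_\circ^\top R_\circ .
\]
Condition on all tokens and on $G_*$ and $G_\circ$. The first term is a centered Gaussian with covariance
$(G_*\Sigma G_*^\top)\otimes(R_-^\top R_-)$, and the second is a fixed shift. As
$\mathrm{tr}\,\Sigma=O(1)$, the shift has squared norm at most
$\|G_*\|^2\|G_\circ\|^2\|R_\circ\|^2=O_P(L^3)$.

Write $G_*=Z\Sigma^{1/2}$, and let $Z'$ be the first $4L$ columns of $Z$. With probability $1-o(1)$,
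\[
G_*\Sigma G_*^\top\succeq(4L)^{-2p}Z'Z'^\top\succeq(4L)^{-2p}\,\frac L4\,I,
\qquad R_-^\top R_-\succeq\frac N{2v}\,I .
\]
The squared Mahalanobis length of the shift is therefore $O_P(L^{1+2p}/n)=o_P(1)$. Whether or not the
target is trained on, the joint law of its text and of $G_*W^\top$ is within $o(1)$ in total variation of
the same unshifted law. Hence $|\mem_h|=o(1)$ uniformly over $h\in\Hloc$. \qed

\end{document}
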